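\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{ass}{Assumptions}

\newcommand{\br}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
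\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\D}{D}
\DeclareMathOperator{\GP}{GP}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{Var}

\title{A Short Proof of Bootstrap Validity for Functional Matched Pairs with One Incomplete Arm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Baumeister, Pauly and Smaga recently introduced six parametric bootstrap tests that compare the mean functions of paired curves when some subjects lack the second curve.
They showed that the tests are asymptotically exact and consistent by combining four imported limit theorems: one each for the sample mean, the sample covariance, the bootstrap mean and the bootstrap covariance.
We give a short, self-contained proof of their result.
It uses a single norm, built from weighted increments, that has compact balls and is well behaved under products and independent sums.
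Two moment bounds then give one limit theorem, which we apply first to the data and then to the resample.
No maximal inequality for processes, functional central limit theorem or multiplier theorem is quoted, and the three quadratic forms are treated together.
The argument also proves a little more: the exponent in the entropy condition can be halved, and the bootstrap approximation holds almost surely.

\textbf{Keywords:} Chaining, Metric Entropy, Missing Data, Quadratic Forms, Triangular Arrays.

\section{Introduction and Motivation}\label{sec:intro}
Tests for mean functions are often obtained by studentizing at every point, taking a supremum or an integral, and calibrating the result with a bootstrap.
Such tests are easy to describe, but their justification requires uniform control of several random functions.
For continuous curves, there are two common routes.
The first starts from moment bounds on increments and applies a maximal inequality such as Theorem~2.2.4 of \citet{vdvw}, as in \citet{dette}; see also \citet{ku}, who derive tightness from moments of H\"older seminorms.
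The second assumes a pathwise Lipschitz or H\"older bound and invokes the central limit theorem of \citet{jm} \citep[e.g.,][]{ts}, together with a conditional multiplier theorem for the bootstrap \citep[e.g.,][]{hs}.
If the covariance is re-estimated in each resample, that estimator has to be controlled as well.

\citet{bps} follow the first route for matched pairs in which whole curves are missing from one arm.
Their main result, Theorems~2 and~3 of their paper, gives the limits of six statistics and the validity of a Gaussian parametric bootstrap.
Its proof takes four results from \citet{munko}, quoted there as Lemmas~5--8: a functional central limit theorem, uniform consistency of the covariance estimator, and a bootstrap version of each.
It then uses a continuity theorem for Moore--Penrose inverses \citep{rako}, distinguishes three quadratic forms under the alternative, and refers to \citet{jp} for level and power.

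Here we prove the whole result from textbook facts.
The assumptions define a norm $N$ with compact balls, and $N^J$ is simply a sum of $J$-th powers of linear functionals, where $J$ is the order of the assumed moments.
Scalar moment inequalities therefore pass to $N$ by summation, which takes care of means.
The product rule gives $N(ff^\top)\le c_0N(f)^2$, which takes care of covariances.
Finally, the $J$-th moment of $N$ under the bootstrap law is bounded by an average of independent, identically distributed real variables.
For almost every data sequence, the resample is thus covered by the same theorem as the sample.
We also prove that the limit laws have no atoms.
This fact is what makes the bootstrap approximation uniform, and it is left implicit by \citet{bps}.

The ingredients have classical sources, and our contribution is their combination.
Chaining goes back to Kolmogorov; for the entropy condition used here, see \citet{pisier}.
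Controlling a path by one deterministic functional of its increments is the idea of \citet{grr}.
Deriving central limit theorems for continuous processes from a type~2 inequality is due to \citet{zinn}, building on \citet{hjp}.
Validating a bootstrap along deterministic sequences of laws follows \citet{bf} and \citet{beran}.
The absence of atoms is an instance of known results on Gaussian suprema \citep{ylv,tsi}; we prove it by the familiar device of splitting off one Gaussian coordinate.

Section~\ref{sec:setup} fixes the model.
Section~\ref{sec:methods} recalls the tests and states the results, with the bootstrap in Subsection~\ref{sec:boot}.
A brief discussion follows in Section~\ref{sec:end}, and Appendix~\ref{sec:proofs} contains the complete proof.

\section{The Model of Incomplete Functional Pairs}\label{sec:setup}
For a compact pseudometric space $(\T,\zeta)$, let $C^d(\T)$ be the separable Banach space of continuous maps $\T\to\br^d$ under uniform convergence.
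Functions with values in $\br^{2\times2}$ are regarded as elements of $C^4(\T)$.
Let $\mathbf X$ be a random element of $C^2(\T)$ with mean function $\bfeta=(\eta_1,\eta_2)^\top$, and put
\[
\bV=\mathbf X-\bfeta,\qquad \bGa(s,t)=\E[\bV(s)\bV(t)^\top],\qquad \gamma_1=\Gamma_{11}.
\]
Take two independent sequences $(\bx_j^{(c)})_{j\ge1}$ and $(\bx_j^{(m)})_{j\ge1}$ of independent copies of $\mathbf X$.
The data $\bx$ consist of the complete pairs $\bx_j^{(c)}$, $j\le n_1$, and the first components of $\bx_j^{(m)}$, $j\le n_2$.
The sizes $n_1,n_2\ge2$ are deterministic, $n=n_1+n_2$, and limits are taken along a sequence with $\min\{n_1,n_2\}\to\infty$.
The testing problem is
\[
\mathcal H_0:\ \eta_1(t)=\eta_2(t)\text{ for all }t\in\T,\qquad
\mathcal H_1:\ \eta_1(t)\ne\eta_2(t)\text{ for some }t\in\T.
\]
Let $\D(\epsilon,\zeta)$ be the largest number of points of $\T$ whose pairwise distances exceed $\epsilon$.

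\begin{ass}\leavevmode
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} $\E\|\bV(t^*)\|_2^J<\infty$ for some $t^*\in\T$ and some $J\ge2$.
\item\label{A2} Every $\bGa(t,t)$, $t\in\T$, is positive definite.
\item\label{A3} $n_i/n\to\kappa_i>0$ for $i\in\{1,2\}$.
\item\label{A4} For some $C\ge0$ and $\nu>0$, and with $J$ from \ref{A1},
\[
\E\|\bV(t)-\bV(s)\|_2^J\le C\zeta(s,t)^J\quad(s,t\in\T),\qquad
\int_0^\nu \D(\epsilon,\zeta)^{1/J}\,d\epsilon<\infty.
\]
\end{enumerate}
\end{ass}

These are the assumptions of \citet{bps}, except that their integral has the exponent $2/J$.
Since $\D\ge1$, their assumptions imply ours.
For $\T=[0,1]$ and $\zeta(s,t)=|s-t|^\beta$ with $0<\beta\le1$, the requirement $\beta J>2$ becomes $\beta J>1$.

By \ref{A1} and \ref{A4}, the map $t\mapsto\bV(t)$ is continuous in $L^2$, so $\bGa$ is continuous.
The deterministic function $\bfeta=\mathbf X-\bV$ is continuous in probability and hence continuous.
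In particular, $\bV$ has continuous paths.

\section{Statistical Methodology}\label{sec:methods}
All procedures in this section are those of \citet{bps}.
Let $\hat\bfeta^{(c)}$ and $\hat\bGa^{(c)}$ be the sample mean and sample covariance function of the complete pairs, with divisor $n_1-1$ in the latter.
Define $\hat\eta_1^{(m)}$ and $\hat\gamma_1^{(m)}$ in the same way from the $n_2$ unpaired curves.
Set
\[
\hat\bmu=\begin{pmatrix}\hat\bfeta^{(c)}\\ \hat\eta_1^{(m)}\end{pmatrix},\qquad
\bmu=\begin{pmatrix}\bfeta\\ \eta_1\end{pmatrix},\qquad
\bA=\begin{pmatrix}1&-1&0\\0&-1&1\end{pmatrix},
\]
so that $\bA\bmu=(\eta_1-\eta_2)(1,1)^\top$ is the zero function exactly under $\mathcal H_0$.
With
\[
\hat\bSi=\begin{pmatrix}\frac n{n_1}\hat\bGa^{(c)}&\mathbf 0\\ \mathbf 0^\top&\frac n{n_2}\hat\gamma_1^{(m)}\end{pmatrix},\qquad
\bSi=\begin{pmatrix}\kappa_1^{-1}\bGa&\mathbf 0\\ \mathbf 0^\top&\kappa_2^{-1}\gamma_1\end{pmatrix},
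\]
we abbreviate $\hat\bM(t)=\bA\hat\bSi(t,t)\bA^\top$ and $\bM(t)=\bA\bSi(t,t)\bA^\top$.
We write $\GP_2(\mathbf 0,\cdot)$ for the law of a centred bivariate Gaussian process with a given covariance function.

\begin{prop}\label{prop:clt}
Under the Assumptions, there is a process $\bZ\sim\GP_2(\mathbf 0,\bA\bSi\bA^\top)$ with continuous paths, and
\[
\bigl(\sqrt n\,\bA(\hat\bmu-\bmu),\hat\bM\bigr)\dto(\bZ,\bM)\quad\text{in }C^2(\T)\times C^4(\T).
\]
\end{prop}

The Wald-type, \textsc{anova}-type and modified \textsc{anova}-type statistics correspond, in this order, to the maps
\[
\phi(\bB)=\bB,\qquad \phi(\bB)=\tr(\bB)\,\mathbf I_2,\qquad \phi(\bB)=\diag(B_{11},B_{22})
\]
on symmetric $2\times2$ matrices.
Fix one of them.
We only use that $\phi$ is linear and preserves positive definiteness and semidefiniteness.
For $\mathbf z\in C^2(\T)$ and $\bB\in C^4(\T)$ with symmetric positive semidefinite values, define
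\[
F_S(\mathbf z,\bB)=\sup_{t\in\T}\mathbf z(t)^\top\phi(\bB(t))^+\mathbf z(t),\qquad
F_I(\mathbf z,\bB)=\int_\T\mathbf z(t)^\top\phi(\bB(t))^+\mathbf z(t)\,dt,
\]
where $^+$ is the Moore--Penrose inverse.
Whenever $F_I$ is used, $\T$ is an interval $[b,c]$ with $b<c$.
As is implicit in \citet{bps}, non-empty open sets are then understood to be Lebesgue measurable with positive measure, which is automatic for the usual topology.
The test statistics are
\[
\ell_n=F_\ell(\sqrt n\,\bA\hat\bmu,\hat\bM),\qquad \ell\in\{I,S\}.
\]

\begin{thm}\label{thm:stat}
Under the Assumptions, the following holds for $\ell\in\{I,S\}$.
\begin{enumerate}
\item Under $\mathcal H_0$, we have $\ell_n\dto F_\ell(\bZ,\bM)$.
\item Under $\mathcal H_1$, we have $\ell_n\pto\infty$.
\end{enumerate}
\end{thm}

\subsection{Parametric bootstrap procedure}\label{sec:boot}
Given the data, draw $n$ independent processes from $\GP_2(\mathbf 0,\hat\bGa^{(c)})$ and delete the second component of the last $n_2$.
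Let $\ell_n^{\mathcal P}$ be the statistic of this resample, with all means and covariances recomputed.
Write
\[
H_{n,\ell}(w)=\Pr(\ell_n^{\mathcal P}\le w\mid\bx),\qquad
H_\ell(w)=\Pr\bigl(F_\ell(\bZ,\bM)\le w\bigr).
\]

\begin{thm}\label{thm:boot}
Under the Assumptions and for $\ell\in\{I,S\}$, the function $H_\ell$ is continuous.
Under both $\mathcal H_0$ and $\mathcal H_1$,
\[
\sup_{w\in\br}|H_{n,\ell}(w)-H_\ell(w)|\longrightarrow0
\]
almost surely, and hence in probability.
\end{thm}

Convergence in probability, which is the assertion of \citet{bps}, does not depend on how samples of different sizes are coupled.
For $\alpha\in(0,1)$, the bootstrap test rejects when $\ell_n$ exceeds $q_{n,\ell}=\inf\{w:H_{n,\ell}(w)\ge1-\alpha\}$.

\begin{cor}\label{cor:test}
Under the Assumptions and for $\ell\in\{I,S\}$, the probability $\Pr(\ell_n>q_{n,\ell})$ tends to $\alpha$ under $\mathcal H_0$ and to $1$ under $\mathcal H_1$.
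\end{cor}

\section{Conclusions}\label{sec:end}
The asymptotic theory of the six tests reduces to bounding the $J$-th moment of one norm.
Chaining is done once, for a deterministic function.
Products are estimated path by path, so the entropy condition is never applied to a process with only $J/2$ moments.
This is why the exponent $1/J$ suffices, even for $J=2$.
The bootstrap needs no limit theory of its own, because the data can be fixed before any weak limit is taken.

The proof gives no rates of convergence, so it does not explain the differences between the tests in small samples.
It also retains \ref{A2}, which excludes processes whose variance vanishes at some point.

\appendix
\section{Proofs and Mathematical Theory}\label{sec:proofs}
The Assumptions are in force throughout.
We use the strong law of large numbers in $\br$, the Lindeberg--Feller theorem in $\br^d$, Slutsky's lemma, the continuous mapping theorem, and the following three textbook facts.
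\begin{itemize}
\item \emph{Prokhorov's theorem} \citep{bill}. A tight sequence of laws has a weakly convergent subsequence.
Evaluations on a dense subset of $\T$ generate the Borel $\sigma$-field of $C^d(\T)$.
Hence a tight sequence in $C^d(\T)$ converges if its finite-dimensional distributions on such a subset do.
\item \emph{P\'olya's theorem.} Pointwise convergence of distribution functions to a continuous distribution function is uniform.
\item \emph{The Marcinkiewicz--Zygmund inequality} \citep[Section~10.3]{ct}. There is a constant $K_J$ such that independent centred real variables satisfy $\E|\sum_j\xi_j|^J\le K_J\E(\sum_j\xi_j^2)^{J/2}$. Since $J\ge2$, Jensen's inequality turns this into
\begin{equation}\label{eq:mz}
\E\Bigl|\frac1{\sqrt m}\sum_{j=1}^m\xi_j\Bigr|^J\le\frac{K_J}m\sum_{j=1}^m\E|\xi_j|^J.
\end{equation}
\end{itemize}

\subsection{One Norm and One Limit Theorem}
Let $|\cdot|$ be the $\ell^J$-norm of the entries of a vector or matrix, and let $\|f\|_\infty=\sup_t|f(t)|$.
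For vectors, $|x|\le\|x\|_2$ and $|xy^\top|=|x|\,|y|$.

After rescaling $\zeta$, we may assume that $\T$ has diameter at most $1$.
Let $\T_0=\{t^*\}$.
For $k\ge1$, let $\T_k$ consist of $\D(2^{-k},\zeta)$ points with pairwise distances above $2^{-k}$.
By maximality, every point of $\T$ is within $2^{-k}$ of $\T_k$.
For $k\ge1$ and $u\in\T_k$, we can therefore choose $\pi_ku\in\T_{k-1}$ with $\zeta(u,\pi_ku)\le2^{1-k}$.
The numbers
\[
a_k=2^{-k}\D(2^{-k},\zeta)^{1/J}\le2\int_{2^{-k-1}}^{2^{-k}}\D(\epsilon,\zeta)^{1/J}\,d\epsilon
\]
are summable by \ref{A4}.
For $f\in C^d(\T)$, define $\Delta_k(f)\ge0$ and $N(f)\in[0,\infty]$ by
\begin{equation}\label{eq:norm}
\Delta_k(f)^J=\sum_{u\in\T_k}|f(u)-f(\pi_ku)|^J,\qquad
N(f)^J=|f(t^*)|^J+\sum_{k\ge1}a_k^{1-J}\Delta_k(f)^J.
\end{equation}
Thus $N(f)^J=\sum_i|\lambda_i(f)|^J$, where each of the countably many real functionals $\lambda_i$ is a coordinate of $f(t^*)$ or of a weighted increment.
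It follows that $N$ is homogeneous, subadditive and lower semicontinuous.

\begin{lem}\label{lem:norm}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E N(\bV)^J<\infty$.
\item For every $\rho<\infty$, the ball $\{N\le\rho\}$ is compact in $C^d(\T)$.
\item There is a constant $c_0$ with $N(ff^\top)\le c_0N(f)^2$ for all $f\in C^2(\T)$, where $ff^\top$ is the function $t\mapsto f(t)f(t)^\top$.
\item Independent random elements $\bY_1,\dots,\bY_m$ of $C^2(\T)$ with zero mean functions satisfy
\[
\E N\Bigl(\frac1{\sqrt m}\sum_{j=1}^m\bY_j\Bigr)^J\le\frac{K_J}m\sum_{j=1}^m\E N(\bY_j)^J.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) By \ref{A4}, $\E\Delta_k(\bV)^J\le2^JCa_k^J$. Hence $\E N(\bV)^J\le\E|\bV(t^*)|^J+2^JC\sum_ka_k<\infty$.

(b) We have $\max_{\T_k}|f|\le\max_{\T_{k-1}}|f|+\Delta_k(f)$, and the left side tends to $\|f\|_\infty$ by uniform continuity.
Iteration and H\"older's inequality give, for every $p\ge0$,
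\begin{equation}\label{eq:chain}
\|f\|_\infty\le\max_{\T_p}|f|+\sum_{k>p}\Delta_k(f)\le\max_{\T_p}|f|+r_pN(f),
\qquad r_p=\Bigl(\sum_{k>p}a_k\Bigr)^{1-1/J}.
\end{equation}
The case $p=0$ yields $\|f\|_\infty\le(1+r_0)N(f)$.
So the restrictions of the ball to the finite set $\T_p$ form a bounded set in a finite-dimensional space.
Given $\epsilon>0$, split the ball into finitely many classes within which these restrictions differ by at most $\epsilon$.
By \eqref{eq:chain} applied to differences, each class has diameter at most $\epsilon+2\rho r_p$.
As $r_p\to0$, the ball is totally bounded.
It is closed by lower semicontinuity.

(c) The identity $xx^\top-yy^\top=(x-y)x^\top+y(x-y)^\top$ gives $|xx^\top-yy^\top|\le(|x|+|y|)\,|x-y|$.
Using this in each term of \eqref{eq:norm}, with $y=0$ in the first, we obtain
\[
N(ff^\top)\le2\|f\|_\infty N(f)\le2(1+r_0)N(f)^2.
\]

(d) Apply \eqref{eq:mz} to $\xi_j=\lambda_i(\bY_j)$ and sum over $i$.
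\end{proof}

In the next theorem, the law of the observations may change with $n$.

\begin{thm}\label{thm:array}
Let $\mathcal D\subset\T$ be dense, and let $\bY_n$ be random elements of $C^2(\T)$ with zero mean functions such that
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sup_n\E N(\bY_n)^J<\infty$;
\item $\E[\bY_n(s)\bY_n(t)^\top]\to\bGa(s,t)$ for all $s,t\in\mathcal D$;
\item the sequence $(|\bY_n(t)|^2)_n$ is uniformly integrable for each $t\in\mathcal D$.
\end{enumerate}
Compute $\tilde\bmu$ and $\tilde\bM$ like $\hat\bmu$ and $\hat\bM$, but from $n_1$ complete and $n_2$ incomplete independent copies of $\bY_n$.
Then $(\sqrt n\,\bA\tilde\bmu,\tilde\bM)\dto(\bZ,\bM)$ in $C^2(\T)\times C^4(\T)$, where $\bZ\sim\GP_2(\mathbf 0,\bA\bSi\bA^\top)$.
\end{thm}

\begin{proof}
Consider either subsample before any component is deleted, say $\bY_{n1},\dots,\bY_{nm}$ with $m=n_1$ or $m=n_2$, and put
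\[
\bW_n=\frac1{\sqrt m}\sum_{j=1}^m\bY_{nj},\qquad
\bU_n=\frac1m\sum_{j=1}^m\bY_{nj}\bY_{nj}^\top.
\]
Parts (d) and (c) of Lemma~\ref{lem:norm} give
\[
\E N(\bW_n)^J\le K_J\E N(\bY_n)^J,\qquad \E N(\bU_n)\le c_0\E N(\bY_n)^2.
\]
Both right sides are bounded by (i), since $J\ge2$.
By Markov's inequality and Lemma~\ref{lem:norm}(b), both sequences are tight.

We identify the limits on $\mathcal D$.
Condition (iii) implies Lindeberg's condition, so by (ii) the finite-dimensional distributions of $\bW_n$ on $\mathcal D$ converge to those of $\GP_2(\mathbf 0,\bGa)$.
Hence $\bW_n$ converges in distribution in $C^2(\T)$.
The special case $\bY_n=\bV$, $\mathcal D=\T$, which is admissible by Lemma~\ref{lem:norm}(a), shows that $\GP_2(\mathbf 0,\bGa)$ exists as a law on $C^2(\T)$.
It is then the limit in the general case too.

For independent, identically distributed integrable real $\xi_j$, truncation at $L>0$ gives
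\[
\E\Bigl|\frac1m\sum_{j=1}^m\xi_j-\E\xi_1\Bigr|\le\frac L{\sqrt m}+2\E\bigl[|\xi_1|\mathbf 1\{|\xi_1|>L\}\bigr].
\]
Apply this to the entries of $\bY_{nj}(t)\bY_{nj}(t)^\top$, and let first $n$ and then $L$ tend to infinity.
By (ii) and (iii), $\bU_n(t)\pto\bGa(t,t)$ for $t\in\mathcal D$.
By tightness and continuity of $\bGa$, this convergence in probability is uniform over $\T$.
The same holds for the sample covariance at $(t,t)$, which equals
\[
\frac{m\,\bU_n(t)-\bW_n(t)\bW_n(t)^\top}{m-1}.
\]

Now \ref{A3} gives $\tilde\bM\pto\bM$.
Since the two subsamples are independent, it also gives
\[
\sqrt n\,\tilde\bmu\dto\bigl(\kappa_1^{-1/2}\bW^\top,\ \kappa_2^{-1/2}W_1'\bigr)^\top
\]
with independent $\bW,\bW'\sim\GP_2(\mathbf 0,\bGa)$.
This limit has covariance function $\bSi$.
Multiplication by $\bA$ and Slutsky's lemma finish the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clt}}
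Take $\bY_n=\bV$ and $\mathcal D=\T$ in Theorem~\ref{thm:array}.
Subtracting $\bfeta$ from all observations changes $\hat\bmu$ to $\hat\bmu-\bmu$ and leaves $\hat\bM$ unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:stat}}\label{sec:proofstat}
As $\epsilon\downarrow0$, the matrices $\phi(\bB)(\phi(\bB)^2+\epsilon\mathbf I_2)^{-1}$ increase to $\phi(\bB)^+$ as quadratic forms.
So $F_\ell$ is an increasing limit of continuous functionals, and hence a Borel map into $[0,\infty]$.

Since $\bA$ has rank two, \ref{A2} makes $\bM(t)$ and $\phi(\bM(t))$ positive definite.
By continuity and compactness, the eigenvalues of $\phi(\bM(t))$ are bounded away from zero on $\T$.
This remains true of $\phi(\bB(t))$, with a common bound, for all $\bB$ uniformly close to $\bM$.
For such $\bB$, we have at every point of $\T$
\[
\phi(\bB)^+-\phi(\bM)^+=\phi(\bB)^{-1}\phi(\bM-\bB)\,\phi(\bM)^{-1},
\]
which tends to zero uniformly as $\bB\to\bM$.
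Thus $F_\ell$ is finite and continuous at every point $(\mathbf z,\bM)$.
Moreover, $F_\ell(\mathbf z,\bM)>0$ unless $\mathbf z$ is the zero function, because $\mathbf z^\top\phi(\bM)^{-1}\mathbf z$ is positive on the open set where $\mathbf z\ne\mathbf 0$.

Under $\mathcal H_0$, we have $\bA\bmu=\mathbf 0$, so Proposition~\ref{prop:clt} and the continuous mapping theorem give the first assertion.
Under $\mathcal H_1$, they give
\[
\ell_n/n=F_\ell(\bA\hat\bmu,\hat\bM)\pto F_\ell(\bA\bmu,\bM)>0,
\]
which implies the second.\qed

\subsection{Proof of Theorem~\ref{thm:boot}}
\paragraph{Continuity of the limit distribution.}
The centred Gaussian process $\mathbf G(t)=\phi(\bM(t))^{-1/2}\bZ(t)$ has continuous paths, a continuous covariance function and a non-singular covariance matrix at each point.
The variables $F_S(\bZ,\bM)$ and $F_I(\bZ,\bM)$ are the maximum and the integral of $\|\mathbf G(t)\|_2^2$.
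Fix $s\in\T$ and put
\[
g=\frac{G_1(s)}{\sqrt{\var G_1(s)}},\qquad \mathbf h(t)=\E[g\,\mathbf G(t)],\qquad \mathbf R=\mathbf G-g\,\mathbf h.
\]
Then $\mathbf R$ and the standard normal variable $g$ are jointly Gaussian and uncorrelated, hence independent.
The function $\mathbf h$ is continuous with $\mathbf h(s)\ne\mathbf 0$, so $\|\mathbf h\|_2^2\ge\delta>0$ on a closed neighbourhood $\mathcal K_s$ of $s$.
For fixed $\mathbf R$, both
\[
x\mapsto\max_{t\in\mathcal K_s}\|\mathbf R(t)+x\mathbf h(t)\|_2^2
\qquad\text{and}\qquad
x\mapsto\int_\T\|\mathbf R(t)+x\mathbf h(t)\|_2^2\,dt
\]
are strictly convex.
Indeed, the first stays convex after subtracting $\delta x^2$, and the second is a quadratic polynomial with positive leading coefficient.
Each therefore takes any given value at most twice.
Conditioning on $\mathbf R$ shows that $\max_{\mathcal K_s}\|\mathbf G\|_2^2$ and $F_I(\bZ,\bM)$ have no atoms.
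Finitely many sets $\mathcal K_s$ cover $\T$, so $F_S(\bZ,\bM)$ is a maximum of finitely many variables without atoms and has none either.

\paragraph{Convergence of the bootstrap distribution.}
Put $\bv_j=\bx_j^{(c)}-\bfeta$, and let $\mathcal D=\bigcup_k\T_k$, which is countable and dense.
By Lemma~\ref{lem:norm}(a) and countably many applications of the strong law, almost every data sequence satisfies
\begin{equation}\label{eq:good}
\sup_m\frac1m\sum_{j=1}^mN(\bv_j)^J<\infty
\qquad\text{and}\qquad
\hat\bGa^{(c)}(s,t)\to\bGa(s,t)\quad(s,t\in\mathcal D).
\end{equation}
Fix such a sequence.
Let $\bar\bv$ be the average of $\bv_1,\dots,\bv_{n_1}$, and let $g_1,g_2,\dots$ be independent standard normal variables.
The process
\[
\bY_n=\frac1{\sqrt{n_1-1}}\sum_{j=1}^{n_1}g_j(\bv_j-\bar\bv)
\]
has exactly the bootstrap law $\GP_2(\mathbf 0,\hat\bGa^{(c)})$.
Lemma~\ref{lem:norm}(d), the bound $n_1/(n_1-1)\le2$ and the convexity of $N^J$ give, with $K=2^{J/2}K_J\E|g_1|^J$,
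\[
\E N(\bY_n)^J\le\frac K{n_1}\sum_{j=1}^{n_1}N(\bv_j-\bar\bv)^J\le\frac{2^JK}{n_1}\sum_{j=1}^{n_1}N(\bv_j)^J.
\]
So \eqref{eq:good} yields conditions (i) and (ii) of Theorem~\ref{thm:array}.
Condition (iii) holds because centred Gaussian vectors with bounded covariance matrices have bounded fourth moments.
Theorem~\ref{thm:array} and the continuity of $F_\ell$ from Section~\ref{sec:proofstat} now give $\ell_n^{\mathcal P}\dto F_\ell(\bZ,\bM)$ for the fixed data sequence.
Since $H_\ell$ is continuous, P\'olya's theorem shows that $H_{n,\ell}\to H_\ell$ uniformly.
Neither $\mathcal H_0$ nor $\mathcal H_1$ was used.\qed

\subsection{Proof of Corollary~\ref{cor:test}}
Let $0<\epsilon<\min\{\alpha,1-\alpha\}$.
By continuity, there are $w_-<w_+$ with $H_\ell(w_\pm)=1-\alpha\pm\epsilon$.
Theorem~\ref{thm:boot} gives $\Pr(w_-\le q_{n,\ell}\le w_+)\to1$, and therefore
\[
\Pr(\ell_n>w_+)-o(1)\le\Pr(\ell_n>q_{n,\ell})\le\Pr(\ell_n>w_-)+o(1).
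\]
By Theorem~\ref{thm:stat}, the two bounds tend to $\alpha-\epsilon$ and $\alpha+\epsilon$ under $\mathcal H_0$, and both tend to $1$ under $\mathcal H_1$.
Letting $\epsilon\downarrow0$ completes the proof.\qed

\begin{thebibliography}{99}
\bibitem[Baumeister et~al.(2026)]{bps}
Baumeister, M., Pauly, M., \& Smaga, \L. (2026). Inference for functional matched pairs with missingness in a single arm. arXiv:2611.37208.

\bibitem[Beran(1984)]{beran}
Beran, R. (1984). Bootstrap methods in statistics. \emph{Jahresbericht der Deutschen Mathematiker-Vereinigung}, 86, 14--30.

\bibitem[Bickel and Freedman(1981)]{bf}
Bickel, P. J., \& Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. \emph{The Annals of Statistics}, 9, 1196--1217.

\bibitem[Billingsley(1999)]{bill}
Billingsley, P. (1999). \emph{Convergence of probability measures} (2nd ed.). Wiley.

\bibitem[Chow and Teicher(1997)]{ct}
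Chow, Y. S., \& Teicher, H. (1997). \emph{Probability theory: Independence, interchangeability, martingales} (3rd ed.). Springer.

\bibitem[Dette et~al.(2020)]{dette}
Dette, H., Kokot, K., \& Aue, A. (2020). Functional data analysis in the Banach space of continuous functions. \emph{The Annals of Statistics}, 48, 1168--1192.

\bibitem[Garsia et~al.(1970)]{grr}
Garsia, A. M., Rodemich, E., \& Rumsey, H., Jr. (1970). A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana University Mathematics Journal}, 20, 565--578.

\bibitem[Heinrichs and Schumann(2026)]{hs}
Heinrichs, F., \& Schumann, M. (2026). Functional difference-in-differences. arXiv:2612.15145.

\bibitem[Hoffmann-J{\o}rgensen and Pisier(1976)]{hjp}
Hoffmann-J{\o}rgensen, J., \& Pisier, G. (1976). The law of large numbers and the central limit theorem in Banach spaces. \emph{The Annals of Probability}, 4, 587--599.

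\bibitem[Jain and Marcus(1975)]{jm}
Jain, N. C., \& Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. \emph{Journal of Functional Analysis}, 19, 216--231.

\bibitem[Janssen and Pauls(2003)]{jp}
Janssen, A., \& Pauls, T. (2003). How do bootstrap and permutation tests work? \emph{The Annals of Statistics}, 31, 768--806.

\bibitem[Kr\"atschmer and Urusov(2021)]{ku}
Kr\"atschmer, V., \& Urusov, M. (2021). A Kolmogorov--Chentsov type theorem on general metric spaces with applications to limit theorems for Banach-valued processes. arXiv:2107.13837.

\bibitem[Munko et~al.(2025)]{munko}
Munko, M., Ditzhaus, M., Pauly, M., \& Smaga, \L. (2025). Multiple comparison procedures for simultaneous inference in functional MANOVA. (Year, lemma numbers and content as reported in Baumeister et al., 2026.)

\bibitem[Pisier(1983)]{pisier}
Pisier, G. (1983). Some applications of the metric entropy condition to harmonic analysis. In \emph{Banach spaces, harmonic analysis, and probability theory} (Lecture Notes in Mathematics 995, pp.~123--154). Springer.

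\bibitem[Rako\v{c}evi\'c(1997)]{rako}
Rako\v{c}evi\'c, V. (1997). On continuity of the Moore--Penrose and Drazin inverses. \emph{Matemati\v{c}ki Vesnik}, 49, 163--172.

\bibitem[Telschow and Schwartzman(2019)]{ts}
Telschow, F. J. E., \& Schwartzman, A. (2019). Simultaneous confidence bands for functional data using the Gaussian kinematic formula. arXiv:1901.06386.

\bibitem[Tsirelson(1975)]{tsi}
Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory of Probability and Its Applications}, 20, 847--856.

\bibitem[van~der Vaart and Wellner(2023)]{vdvw}
van der Vaart, A. W., \& Wellner, J. A. (2023). \emph{Weak convergence and empirical processes} (2nd ed.). Springer.

\bibitem[Ylvisaker(1968)]{ylv}
Ylvisaker, D. (1968). A note on the absence of tangencies in Gaussian sample paths. \emph{The Annals of Mathematical Statistics}, 39, 261--262.

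\bibitem[Zinn(1977)]{zinn}
Zinn, J. (1977). A note on the central limit theorem in Banach spaces. \emph{The Annals of Probability}, 5, 283--286.
\end{thebibliography}

\end{document}
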